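# When is a Bayes factor based on Kendall's statistic a genuine Bayes factor for independence?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes factors for Kendall's τ are commonly built from a normal working likelihood for the test statistic, with no model for the data. We study when a function of this statistic can reproduce a genuine Bayes factor for independence, computed from the ranks of continuous data under a prior on copulas. Under a fixed prior, reducing the ranks to Kendall's statistic discards information at least linearly in the sample size, unless the prior is carried by the Frank copulas and their limits. For a Frank copula, the loss has an explicit bound that is free of the sample size. The remaining error cannot be removed, even by priors that change with the sample size: when τ is kept away from ±1, the smallest attainable L¹ error has the order of the prior mean of |τ|, up to a vanishing remainder. Finally, the Bayes factor from the normal working likelihood is asymptotically genuine if and only if its prior for τ shrinks to zero faster than $n^{-1/4}$.

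## 1 Introduction

Kendall's τ measures the association between two variables through the concordance of pairs of observations. Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample from a distribution with continuous margins and copula $C$. The population coefficient is $\tau(C)=4\int C\,dC-1$, and inference is based on

$$
S=\sum_{i<j}\operatorname{sign}\{(X_i-X_j)(Y_i-Y_j)\},\qquad \hat\tau=S\Big/\binom n2,\qquad T^*=S/\sigma_n,
$$

where $\sigma_n^2=n(n-1)(2n+5)/18$. Throughout, $H_0$ is the hypothesis that $X$ and $Y$ are independent, under which $T^*$ is asymptotically standard normal.

A value of τ does not determine a likelihood. Following Johnson (2005), Yuan and Johnson (2008) therefore used the limiting distributions of $T^*$ as likelihoods. With a prior $\pi_n$ for τ, this gives the *working Bayes factor* against $H_0$,

$$
b_n^{\rm w}=\int_{-1}^1\exp\Bigl\{\tfrac32\sqrt n\,\tau T^*-\tfrac98n\tau^2\Bigr\}\,\pi_n(d\tau). \tag{1}
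$$

Van Doorn et al. (2018) proposed a default prior. Zhang, Ye and Wang (2021) obtained a closed form under a truncated normal prior with scale $\kappa_n$, and studied its consistency when $\kappa_n$ decreases more slowly than $n^{-1/2}$. The attraction of (1) is that it uses the data only through $S$. Its interpretation, however, is borrowed from a *genuine* Bayes factor, which is a ratio of marginal likelihoods under priors on distributions for the observations. Is there any prior, however complicated, whose Bayes factor is reproduced by (1), or by some other function of $S$?

Earlier work bears on this question from two sides. Genuine Bayesian analyses can be based on the rank likelihood of a copula model (Hoff 2007), whose local behavior for Gaussian copulas was found by Hoff, Niu and Wellner (2014). Marin et al. (2014) gave conditions under which a Bayes factor based on a summary statistic is consistent. Consistency does not say whether its numerical value is right.

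On the other side, $S$ is sufficient in the model of Mallows (1957) for random permutations, which is not defined by sampling from a population. Starr (2009) found the limit shape of this model, which is the Frank copula. That copula minimizes mutual information for given τ (Kenyon et al. 2020; Sukeda and Sei 2025). These results, and the large deviation theory of Mukherjee (2016), describe probabilities up to factors $e^{o(n)}$. A Bayes factor is read on a much finer scale.

Our contributions are as follows.

- The rank likelihood of a Frank copula is within an explicit Kullback–Leibler divergence of a Mallows likelihood, for every $n$ and every strength of dependence (Theorem 1).
- Among fixed priors, only those carried by the Frank copulas and their limits make the information discarded by $S$ sublinear in $n$ (Theorem 2).
- No sequence of priors on copulas makes the Bayes factor asymptotically a function of $S$, if it keeps mass on values of τ away from 0 and ±1. We find the order of the unavoidable error (Theorem 3). This is the main result, and it assumes no regularity of the copulas or the priors.
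- The working Bayes factor is asymptotically genuine if and only if $n^{1/4}\tau\to0$ in prior probability (Theorem 4).

Section 2 sets up the problem and states the first three theorems. Section 3 treats the working Bayes factor and other rank statistics. Section 4 contains concluding remarks, and all proofs are in the Appendix.

## 2 Bayesian inference

Section 2.1 defines the error of using $S$ alone. Section 2.2 identifies the models in which this error is small, and Section 2.3 bounds it from below.

### 2.1 Bayesian modeling of the ranks

Order the observations by $X$, and let $R=(R_1,\dots,R_n)$ be the ranks of the corresponding values of $Y$. The law $P_C$ of $R$ depends only on $C$. Under $H_0$ it is the uniform law $P_0$, with expectation $E_0$. A prior $\Pi$ on copulas has predictive law and genuine Bayes factor

$$
M=\int P_C\,\Pi(dC),\qquad B_n^\Pi=n!\,M(R).
$$

The Bayes factor based on the exact distribution of $S$ is $E_0(B_n^\Pi\mid S)$. The expected weight of evidence lost by using it is

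$$
\Lambda_n(\Pi)=E_M\log\frac{B_n^\Pi}{E_0(B_n^\Pi\mid S)}=\min_Q\mathrm{KL}(M\,\|\,Q). \tag{2}
$$

The minimum is over laws $Q$ that are uniform on each level set of $S$, and the equality is the chain rule for Kullback–Leibler divergence. In particular, $\Lambda_n$ is convex in $\Pi$. We write $\Lambda_n(C)$ for a point mass at $C$.

We also measure the error of a function $b(S)$ by $E_0|B_n^\Pi-b(S)|$. If $b\ge0$ and $E_0b\le1$, this error tends to zero exactly when $b/B_n^\Pi\to1$ in $M$-probability.

Lower bounds for this error also apply to Bayes factors computed from the full data. Take any priors on continuous margins for which the marginal law of the sample under the alternative is absolutely continuous with respect to that under $H_0$. The null conditional expectation of the resulting Bayes factor given $R$ is $B_n^\Pi$, so Jensen's inequality applies.

### 2.2 The Bayes factor based on the Frank family

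The Frank copulas are

$$
C_\theta(u,v)=-\frac1\theta\log\Bigl\{1-\frac{(1-e^{-\theta u})(1-e^{-\theta v})}{1-e^{-\theta}}\Bigr\}.
$$

Here $C_0$ is independence, and $C_{\pm\infty}$ are the copulas of perfect positive and negative dependence. Put $\mathcal F=\{C_\theta:-\infty\le\theta\le\infty\}$ and

$$
g(x)=\log\frac{\sinh(x/2)}{x/2},\qquad \tau(\theta)=\tau(C_\theta)=4\int_0^1u\,g'(\theta u)\,du. \tag{3}
$$

The function $\tau(\theta)=\theta/9+O(\theta^3)$ maps the real line onto $(-1,1)$ and has a smooth inverse, written $\theta(\tau)$. Let $Q_\theta$ be the Mallows law with density

$$
L_\theta(S)=\exp\Bigl(\frac{\theta S}{2n}\Bigr)\prod_{i=1}^n\frac{i\sinh\{\theta/(2n)\}}{\sinh\{i\theta/(2n)\}} \tag{4}
$$

with respect to $P_0$, where $L_0=1$.

**Theorem 1.** *For every $n\ge2$ and every real θ,*

$$
\mathrm{KL}(P_{C_\theta}\|Q_\theta)\le \ell(\theta):=\frac{\theta\tau(\theta)}4+\frac{g(\theta)}2\le\min\Bigl\{\frac{7\theta^2}{144},\frac{|\theta|}2\Bigr\}.
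$$

*Let $\Pi$ be induced by a prior π on real θ, and put $b=\int L_\theta(S)\,d\pi$ and $\bar\ell=\int\ell\,d\pi$. Then*

$$
E_M\Bigl|\log\frac{B_n^\Pi}{b}\Bigr|\le\bar\ell+\sqrt{2\bar\ell},\qquad E_0|B_n^\Pi-b|\le\int\min\{2,|\theta|/3\}\,d\pi. \tag{5}
$$

Thus (4) supplies an elementary likelihood for Kendall's statistic. It is accurate up to a factor bounded in probability, although the Bayes factor itself grows exponentially. At τ = 0.1, 0.3 and 0.5, the bound ℓ is about 0.04, 0.39 and 1.28.

No other copula has this property. Let $I(C)=\int c\log c$ be the mutual information of a copula with density $c$, and put $I(C)=\infty$ if there is no density.

**Theorem 2.**

*(a) If $|\tau(C)|<1$ and $\theta=\theta(\tau(C))$, then $\Lambda_n(C)/n\to I(C)-I(C_\theta)$.*

*(b) Let $\Pi$ be a fixed prior. If $\Pi(\mathcal F)=1$, then $\Lambda_n(\Pi)=o(n)$. Otherwise $\liminf_n\Lambda_n(\Pi)/n>0$.*

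In particular, the loss is linear for every Gaussian copula with $0<|\rho|<1$. Theorem 2 is the statistical counterpart of the minimum information property cited in Section 1.

### 2.3 The selection of the prior cannot remove the error

One might hope to remove the error in (5) by perturbing the Frank family. The perturbation could be random, depend on $n$, and involve singular copulas with structure at arbitrarily fine scales. The next theorem rules out all such constructions.

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there are $a_\varepsilon>0$ and a sequence $r_n\to0$, depending only on ε, such that for every prior $\Pi$ on copulas and every function $b$,*

$$
E_0|B_n^\Pi-b(S)|\ \ge\ a_\varepsilon\int_{|\tau(C)|\le1-\varepsilon}|\tau(C)|\,\Pi(dC)-r_n .
$$

For a prior π on τ, let $\delta_n(\pi)$ be the infimum of $E_0|B_n^\Pi-b(S)|$ over all $b$ and all $\Pi$ under which $\tau(C)$ has law π.

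**Corollary 1.**

*(a) There is $A_\varepsilon<\infty$ such that, for every π supported in $[-1+\varepsilon,1-\varepsilon]$,*

$$
a_\varepsilon\int|\tau|\,d\pi-r_n\ \le\ \delta_n(\pi)\ \le\ A_\varepsilon\int|\tau|\,d\pi .
$$

*For a sequence of such priors, $\delta_n(\pi_n)\to0$ if and only if $\tau\to0$ in $\pi_n$-probability.*

*(b) A fixed prior satisfies $\liminf_n\Lambda_n(\Pi)=0$ if and only if it is carried by $\{C_{-\infty},C_0,C_\infty\}$. Only these priors give a Bayes factor that is a function of $S$ for infinitely many $n$.*

The obstruction comes from the fact that τ is an indefinite quadratic functional of the copula. In certain directions, a permutation that is uniform given $S$ fluctuates less than the Cramér–Rao inequality allows for a random sample. Mixing over a prior cannot make the fluctuations smaller. This resembles the classical variance obstruction to extending a finite exchangeable sequence.

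## 3 Applications

### 3.1 The working Bayes factor

Given $\pi_n$ in (1), let $B_n^{\rm F}$ be the genuine Bayes factor for the Frank family with $\tau\sim\pi_n$.

**Theorem 4.** *For any priors $\pi_n$ on $[-1,1]$, the following are equivalent.*

*(i) There are priors $\Pi_n$ on copulas such that $b_n^{\rm w}/B_n^{\Pi_n}\to1$ in probability under their predictive laws.*

*(ii) $n^{1/4}\tau\to0$ in $\pi_n$-probability.*

*(iii) $E_0|B_n^{\rm F}-b_n^{\rm w}|\to0$.*

*If instead $n^{1/4}|\tau|\to\infty$ in $\pi_n$-probability, the ratio in (i) tends to zero in predictive probability for every choice of $\Pi_n$.*

*Finally, let $\pi_n$ be $N(0,\kappa_n^2)$ truncated to $[-1,1]$, with $n^{-1/2}\le\kappa_n=O(1)$. Then $b_n^{\rm w}/B_n^{\rm F}\to1$ in probability under $H_0$.*

For the centered truncated normal prior with $\kappa_n=n^{-\alpha}$, Zhang, Ye and Wang (2021) consider $0\le\alpha<1/2$. Throughout this range, the evidence reported when $H_0$ is true is asymptotically that of the Frank model. Under the alternative, the working Bayes factor is asymptotically genuine exactly when $\alpha>1/4$. With their default $\kappa_n=1$, it understates the evidence by an unbounded factor.

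Replacing the normal likelihood by (4) extends the valid range to every $\alpha>0$, by (5). By Theorem 3, no function of $S$ extends it to $\alpha=0$.

### 3.2 Other rank statistics

Zhang, Ye and Wang close by asking about other statistics with normal or $\chi^2$ limits. Near independence, Theorem 1 extends to every vector of rank U-statistics. The argument is of the kind used to bound relative entropy in mean field models (Ben Arous and Zeitouni 1999).

**Theorem 5.** *Let $U_n$ be the average, over all subsamples of a fixed size $k$, of a fixed $\mathbb R^d$-valued function of their rank pattern. Let $Q^U_\theta$ have $P_0$-density $L^U_\theta\propto\exp(n\theta^\top U_n)$. There are $\varepsilon,A>0$ and copulas $C^\theta$ such that*

$$
\mathrm{KL}(P_{C^\theta}\|Q^U_\theta)\le A|\theta|^2\qquad(|\theta|\le\varepsilon,\ n\ge k).
$$

*Hence, if $\theta\to0$ in $\pi_n$-probability, there are priors $\Pi_n$ with $E_0|B_n^{\Pi_n}-\int L_\theta^U\,d\pi_n|\to0$.*

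## 4 Concluding remarks

For testing independence, treating Kendall's statistic as an adequate summary amounts to adopting the Frank family. Within that family the loss is bounded in $n$ at each parameter value. For priors kept away from τ = ±1, the error can be made to vanish exactly when the prior contracts to τ = 0.

We have not treated ties, found the best constant in Theorem 3, or analyzed priors that drift toward τ = ±1.

The independence null also matters. For $0\le p\le1$, let $X$ be uniform on $[0,1]$, with $Y=p-X$ if $X\le p$ and $Y=X$ otherwise. This singular family has $\tau=1-2p^2$, and within it $S$ determines $R$. A null prior placed on one of its members therefore gives a test of $\tau=\tau_0$ whose rank-based Bayes factor is exactly a function of $S$. It would be interesting to classify all families with this property.

## References

Arcones, M. A. and Giné, E. (1993). Limit theorems for U-processes. *Ann. Probab.* 21, 1494–1542.

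Ben Arous, G. and Zeitouni, O. (1999). Increasing propagation of chaos for mean field models. *Ann. Inst. H. Poincaré Probab. Statist.* 35, 85–102.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Hoff, P. D. (2007). Extending the rank likelihood for semiparametric copula estimation. *Ann. Appl. Stat.* 1, 265–283.

Hoff, P. D., Niu, X. and Wellner, J. A. (2014). Information bounds for Gaussian copulas. *Bernoulli* 20, 604–622.

Holst, L. (1981). Some conditional limit theorems in exponential families. *Ann. Probab.* 9, 818–830.

Johnson, V. E. (2005). Bayes factors based on test statistics. *J. R. Stat. Soc. B* 67, 689–701.

Kenyon, R., Král', D., Radin, C. and Winkler, P. (2020). Permutations with fixed pattern densities. *Random Structures Algorithms* 56, 220–250.

Mallows, C. L. (1957). Non-null ranking models. I. *Biometrika* 44, 114–130.

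Marin, J.-M., Pillai, N. S., Robert, C. P. and Rousseau, J. (2014). Relevant statistics for Bayesian model choice. *J. R. Stat. Soc. B* 76, 833–859.

Mukherjee, S. (2016). Estimation in exponential families on permutations. *Ann. Statist.* 44, 853–875.

Starr, S. (2009). Thermodynamic limit for the Mallows model on $S_n$. *J. Math. Phys.* 50, 095208.

Sukeda, I. and Sei, T. (2025). Frank copula is minimum information copula under fixed Kendall's τ. *Statist. Probab. Lett.* 217.

van Doorn, J., Ly, A., Marsman, M. and Wagenmakers, E.-J. (2018). Bayesian inference for Kendall's rank correlation coefficient. *Amer. Statist.* 72, 303–308.

Yuan, Y. and Johnson, V. E. (2008). Bayesian hypothesis tests using nonparametric statistics. *Statist. Sinica* 18, 1185–1200.

Zhang, S., Ye, K. and Wang, M. (2021). A simple consistent Bayes factor for testing the Kendall rank correlation coefficient. arXiv:2105.00364.

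## Appendix

The letters $a,A$ denote positive constants that may change between occurrences. We may take the observations to be $Z_j=(U_j,V_j)\sim C$. The set of copulas is compact under uniform convergence, which is equivalent to weak convergence, and τ is continuous on it. We use Pinsker's inequality $\|P-Q\|_1\le\sqrt{2\,\mathrm{KL}(P\|Q)}$ and the inequality of Hoeffding (1963),

$$
P_C(|\hat\tau-\tau(C)|\ge x)\le2\exp(-\lfloor n/2\rfloor x^2/2). \tag{A1}
$$

The function $g$ is the cumulant generating function of the uniform law on $[-1/2,1/2]$. It is even and strictly convex, with $|g'|\le1/2$ and $g(x)=x^2/24-x^4/2880+O(x^6)$. For $y>0$,

$$
4g'''(2y)=\frac{\cosh y}{\sinh^3y}-\frac1{y^3}<0
$$

by Lazarević's inequality $(\sinh y/y)^3>\cosh y$. Hence $g''$ decreases from $1/12$ on $[0,\infty)$. Put $\bar g(\theta)=\int_0^1g(\theta u)\,du$.

### Preliminary lemmas

Let $K_i=\#\{j<i:R_j<R_i\}$. The map $R\mapsto(K_1,\dots,K_n)$ is a bijection onto $\prod_i\{0,\dots,i-1\}$, and $S=2\sum K_i-\binom n2$. Under $Q_\theta$ the $K_i$ are therefore independent, with probabilities proportional to $e^{\theta k/n}$. This verifies the normalization in (4), which can be written

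$$
\log L_\theta=\frac{\theta S}{2n}-\sum_{i=1}^n\{g(i\theta/n)-g(\theta/n)\}. \tag{A2}
$$

We use three kinds of probability measure on the triangle $\{0\le t\le u\le1\}$:

- $\hat\nu=n^{-1}\sum_i\delta_{(i/n,K_i/n)}$;
- $\nu_C$, the law of $(U,C(U,V))$ when $(U,V)\sim C$;
- $\nu_\theta$, under which $u$ is uniform and $t$ given $u$ has density proportional to $e^{\theta t}$ on $[0,u]$.

The limits $\nu_\infty$ and $\nu_{-\infty}$ have $t=u$ and $t=0$. The set $\mathcal N=\{\nu_\theta:-\infty\le\theta\le\infty\}$ is compact. Writing $\nu(f)=\int f\,d\nu$, we have

$$
\frac{d\nu_\theta}{d\nu_0}=e^{\theta(t-u/2)-g(\theta u)},\qquad \nu_C(t-u/2)=\tau(C)/4. \tag{A3}
$$

The measure $\nu_C$ is the insertion measure of Kenyon et al. (2020), and part (b) below is a form of their entropy formula.

**Lemma 1.**

*(a) For $\theta\in[-\infty,\infty]$, $\nu_C=\nu_\theta$ if and only if $C=C_\theta$.*

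*(b) If $C$ has a positive continuous density on $[0,1]^2$ and θ is real, then*

$$
\mathrm{KL}(\nu_C\|\nu_\theta)=I(C)-\theta\tau(C)/4+\bar g(\theta).
$$

*(c) If $C^{(n)}\to C$, then $\hat\nu\to\nu_C$ weakly in $P_{C^{(n)}}$-probability.*

*Proof.* (a) For infinite θ, use (A3) and the fact that $\tau(C)=\pm1$ only for $C_{\pm\infty}$. For real θ, differentiation shows that $C_\theta$ solves

$$
\partial_uC(u,v)=\frac{e^{\theta C(u,v)}-1}{e^{\theta u}-1},\qquad C(1,v)=v, \tag{A4}
$$

where the ratio is $C/u$ if $\theta=0$. Since $\partial_uC=P(V\le v\mid U=u)$, this gives $\nu_{C_\theta}=\nu_\theta$.

Conversely, $\{V\le v\}$ lies between $\{C(u,V)<C(u,v)\}$ and $\{C(u,V)\le C(u,v)\}$. If $\nu_C=\nu_\theta$, these two events have the same conditional probability. Hence, for each $v$, the Lipschitz function $C(\cdot,v)$ solves (A4) almost everywhere. The right side of (A4) is Lipschitz in $C$ when $u$ is bounded away from zero, so the solution is unique.

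(b) The density of $\nu_C$ at $(u,C(u,v))$ is $c/\partial_vC$, and that of $\nu_0$ is $1/u$. Both $U$ and $\partial_vC(U,V)$ are uniform, so $\mathrm{KL}(\nu_C\|\nu_0)=I(C)$. Now apply (A3).

(c) The atom of $\hat\nu$ belonging to $Z_j$ is

$$
\Bigl(n^{-1}\sum_l1(U_l\le U_j),\ \ n^{-1}\sum_{l\ne j}1(Z_l\le Z_j)\Bigr). \tag{A5}
$$

Its mean squared distance from $(U_j,C^{(n)}(Z_j))$ is $O(1/n)$, uniformly in the copula. The latter points are independent with law $\nu_{C^{(n)}}\to\nu_C$. ∎

Part (a) and (A3) give the formula for $\tau(\theta)$ in (3). Part (b) gives

$$
I(C_\theta)=\theta\tau(\theta)/4-\bar g(\theta). \tag{A6}
$$

Let $D_n$ be the bounded Lipschitz distance from $\hat\nu$ to $\mathcal N$.

**Lemma 2.** *For each $\eta>0$ there is $a>0$ such that $\max_sP_0(D_n>\eta\mid S=s)\le e^{-an}$ for all large $n$.*

*Proof.* Under $Q_\theta$, $K_i$ is distributed as $\lfloor nt\rfloor$, where $t$ has its $\nu_\theta$-law given $u=i/n$. The $x$-quantile of this conditional law is $\theta^{-1}\log\{1+x(e^{\theta u}-1)\}$, which is 1-Lipschitz in $u$. Thus, uniformly in θ,

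$$
|E_{Q_\theta}\hat\nu(f)-\nu_\theta(f)|\le A\operatorname{Lip}(f)/n. \tag{A7}
$$

Apply Hoeffding's inequality for independent summands to each function in a finite uniform net of the bounded Lipschitz unit ball. This gives $Q_\theta(D_n>\eta)\le Ae^{-an}$, uniformly in θ.

The null law of $\sum K_i$ is log-concave, being a convolution of uniform laws. Each attainable $s$ is therefore a mode of $S$ under some $Q_\theta$, and then $Q_\theta(S=s)\ge n^{-2}$. Since $Q_\theta(\cdot\mid S=s)=P_0(\cdot\mid S=s)$, the result follows. ∎

**Lemma 3.** *Let $s_n$ be attainable values of $S$, and suppose that $\theta_n=\theta(s_n/\binom n2)$ converges to a real θ.*

*(a) $n^{3/2}Q_{\theta_n}(S=s_n)$ has a finite positive limit.*

*(b) Let $f_n\to f$ uniformly, where the $f_n$ are uniformly Lipschitz, vanish for $u>1-\eta$ with $\eta>0$ fixed, and satisfy $\nu_{\theta_n}(f_n)=0$. Suppose that $E_{\nu_\theta}(f\mid u)=0$ and $\nu_\theta(tf)=0$. Then, under $P_0(\cdot\mid S=s_n)$,*

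$$
\sqrt n\,\hat\nu(f_n)\Rightarrow N(0,\nu_\theta(f^2)).
$$

*Proof.* We use Fourier inversion, as in Holst (1981). Let $k_n$ be the value of $\sum K_i$ corresponding to $s_n$, and put

$$
W=\sqrt n\,\hat\nu(f_n),\qquad N=n^{-3/2}\Bigl(\sum K_i-k_n\Bigr).
$$

By (A3) and (A7), both have mean $O(n^{-1/2})$ under $Q_{\theta_n}$. They are sums of independent terms of size $O(n^{-1/2})$, so they are asymptotically jointly normal. The limiting variances are $\nu_\theta(f^2)$ and $\int_0^1\operatorname{Var}_{\nu_\theta}(t\mid u)\,du>0$, and the limiting covariance is $\nu_\theta(tf)=0$. Moreover,

$$
2\pi n^{3/2}E_{Q_{\theta_n}}\{e^{\mathrm i\lambda W}1(S=s_n)\}=\int_{|x|\le\pi n^{3/2}}E_{Q_{\theta_n}}e^{\mathrm i\lambda W+\mathrm ixN}\,dx. \tag{A8}
$$

It remains to dominate the integrand. Take $\eta<1/2$. An index $j>(1-\eta)n$ does not contribute to $W$, and the probabilities of $K_j$ are monotone and lie between $a/n$ and $A/n$. Let $\varphi_j$ be its characteristic function.

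Summation by parts gives $|\varphi_j(y)|\le A/(n|y|)$ for $0<|y|\le\pi$. When $n|y|$ is bounded, an independent copy $K_j'$ gives

$$
1-|\varphi_j(y)|^2=E\{1-\cos y(K_j-K_j')\}\ge an^2y^2 .
$$

Together these give $|\varphi_j(y)|^2\le(1+an^2y^2)^{-1}$ on $[-\pi,\pi]$, with a smaller $a$. For large $n$, the integrand in (A8) is thus bounded in modulus by

$$
(1+ax^2/n)^{-\eta n/2}\le(1+a\eta x^2/2)^{-1}.
$$

Dominated convergence with $\lambda=0$ proves (a). Dividing (A8) by its value at $\lambda=0$ proves (b). ∎

For a smooth $f(u,t)$ and $z=(u,v)$, define

$$
\Psi_{f,C}(z)=f(u,C(z))+\int\bigl\{f_u(u',C(z'))1(u\le u')+f_t(u',C(z'))1(z\le z')\bigr\}\,dC(z').
$$

Expand $f$ at the points (A5) about $(U_j,C(Z_j))$. Up to $O_P(1/n)$, this expresses $\hat\nu(f)$ as a U-statistic of degree two with a bounded kernel. Its Hoeffding projection gives

$$
\hat\nu(f)-\nu_C(f)=n^{-1}\sum_j\{\Psi_{f,C}(Z_j)-E_C\Psi_{f,C}\}+O_P(1/n). \tag{A9}
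$$

This holds uniformly over all copulas and over $f$ with bounded $C^2$ norm.

The next lemma is the key step. It produces a function whose sampling variance in (A9) exceeds its conditional variance in Lemma 3.

**Lemma 4.** *For $\theta\ne0$ there are functions $f_\theta(u,t)$, jointly smooth in $(\theta,u,t)$, with the following properties.*

*(a) As θ ranges over a compact set, the supports lie in a fixed compact subset of the open triangle.*

*(b) $E_{\nu_\theta}(f_\theta\mid u)=0$, $\nu_\theta(tf_\theta)=0$ and $\nu_\theta(\partial_\theta f_\theta)=0$.*

*(c) The number $\omega_\theta^2=\nu_\theta(f_\theta^2)$ is positive, and*

$$
\operatorname{Var}_{C_\theta}\Psi_{f_\theta,C_\theta}\ge(1+a|\theta|)\,\omega_\theta^2,
$$

*where $a>0$ depends only on an upper bound for $|\theta|$.*

*Proof.* Let $H(u,v)=h_1(u+v)h_2(v-u)$, where $h_1$ and $h_2$ are nonzero smooth bumps supported in $(0.9,1.1)$ and $(0.1,0.3)$. Put $G(u,v)=H(u,v)-H(v,u)$. The two terms have disjoint supports inside the open square, so

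$$
\iint G_uG_v=\|h_1'\|_2^2\|h_2\|_2^2-\|h_1\|_2^2\|h_2'\|_2^2 .
$$

Narrowing one bump or the other gives either sign. Fix one choice for all $\theta>0$ and another for all $\theta<0$, so that $\theta\iint G_uG_v>0$.

The density $c_\theta$ of $C_\theta$ is smooth and bounded below, uniformly for bounded θ. Hence $C_\theta+xG$ is a copula with a smooth positive density for small $x$. Let $\mu_x$ be its insertion measure, and define

$$
f_\theta=\partial_x\frac{d\mu_x}{d\nu_\theta}\Big|_{x=0}.
$$

The density ratio is smooth by the implicit function theorem. It equals one outside the image of $\operatorname{supp}G$ under $(u,v)\mapsto(u,C_\theta(u,v))$. This proves (a).

Since $c_\theta$ is symmetric and $G$ is antisymmetric, $\iint Gc_\theta=0$. Integration by parts then gives

$$
\tau(C_\theta+xG)=\tau(\theta)-4x^2\iint G_uG_v. \tag{A10}
$$

Under every $\mu_x$ the coordinate $u$ is uniform, which gives the first identity in (b). The second follows from (A3), because (A10) has no linear term. For the third, differentiate $\nu_\theta(f_\theta)=0$ in θ, and note that the score of $\nu_\theta$ is $t$ minus a function of $u$.

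Put $J=\iint G_{uv}^2/c_\theta$. Apply Lemma 1(b) to $C_\theta+xG$ and differentiate twice at $x=0$. The divergence contributes $\omega_\theta^2$ and the mutual information contributes $J$. By (A10),

$$
\omega_\theta^2=J+2\theta\iint G_uG_v\ \ge\ (1+a|\theta|)J, \tag{A11}
$$

since $J$ is bounded for bounded θ.

Finally, write $\Psi=\Psi_{f_\theta,C_\theta}$. The signed measure $dG=G_{uv}\,du\,dv$ has zero margins and distribution function $G$. Therefore

$$
\int\Psi\,dG=\int f_\theta(u,C_\theta)\,dG+\int(\partial_tf_\theta)(u,C_\theta)\,G\,dC_\theta=\partial_x\mu_x(f_\theta)\big|_{x=0}=\omega_\theta^2 .
$$

The Cauchy–Schwarz inequality gives $\omega_\theta^4\le J\operatorname{Var}_{C_\theta}\Psi$. With (A11), this proves (c). ∎

### Proof of Theorem 1

Let $C$ be any copula with $\tau(C)=\tau(\theta)$. The ranks are a function of the sample, so $\mathrm{KL}(P_C\|P_0)\le nI(C)$. Using (A2), (A6) and $E_CS=\binom n2\tau(\theta)$, we get

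$$
\mathrm{KL}(P_C\|Q_\theta)\le n\{I(C)-I(C_\theta)\}+\frac{\theta\tau(\theta)}4+\sum_{i=1}^ng(ih)-n\bar g(\theta)-ng(h),
$$

where $h=|\theta|/n$. For $h>0$, the trapezoidal rule gives

$$
\sum_{i=1}^ng(ih)-n\bar g(\theta)=\frac{g(\theta)}2+\sum_{i=1}^ne_i,\qquad e_i=\frac1{2h}\int_0^hx(h-x)\,g''((i-1)h+x)\,dx .
$$

Because $g''$ decreases, $e_i\le e_1\le g(h)/2$. Hence

$$
\mathrm{KL}(P_C\|Q_\theta)\le n\{I(C)-I(C_\theta)\}+\ell(\theta), \tag{A12}
$$

which also holds for $\theta=0$. Taking $C=C_\theta$ proves the first assertion. The bounds on ℓ follow from (3), $|g'|\le1/2$ and $g''\le1/12$.

Pinsker's inequality for each θ gives the second bound in (5). By convexity, $E_M\log(B_n^\Pi/b)\le\bar\ell$. The negative part of this logarithm has expectation at most $E_0(b-B_n^\Pi)_+\le\sqrt{\bar\ell/2}$. This gives the first bound in (5). ∎

### Proof of Theorem 2

(a) The upper bound is (A12). For the lower bound, write

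$$
\Lambda_n(C)=\mathrm{KL}(P_C\|P_0)-\mathrm{KL}(P_C^S\|P_0^S),
$$

where the superscript denotes the law of $S$.

Split the positions and the ranks into $m$ consecutive groups of nearly equal size, and form the $m\times m$ table of counts of the points $(i,R_i)$. For fixed $m$ there are polynomially many tables. By the hypergeometric formula and Stirling's approximation, a table with empirical mutual information $\hat I$ has null probability $\exp\{-n\hat I+O(\log n)\}$. Thus $\mathrm{KL}(P_C\|P_0)\ge nE_C\hat I-O(\log n)$.

As $n\to\infty$, $E_C\hat I$ tends to the mutual information of $C$ on the $m\times m$ grid. This increases to $I(C)$ along dyadic $m$. Hence $\liminf n^{-1}\mathrm{KL}(P_C\|P_0)\ge I(C)$.

Next put $\hat\theta=\theta(\hat\tau)$. Uniformly for $\hat\tau=s/\binom n2$ in a compact subset of $(-1,1)$, Lemma 3(a), (A2) and (A6) give

$$
-\log P_0^S(s)=\log L_{\hat\theta}(s)+O(\log n)=nI(C_{\hat\theta})+O(\log n).
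$$

Elsewhere the left side is at most $\log n!$. By (A1),

$$
\mathrm{KL}(P_C^S\|P_0^S)\le E_C\{-\log P_0^S(S)\}=nI(C_\theta)+o(n),
$$

which proves (a).

(b) Suppose that $\Pi(\mathcal F)<1$. By Lemma 1(a), (c) and the compactness of $\mathcal N$, there are $\eta,p>0$ with $M(D_n>\eta)\ge p$ for large $n$. By Lemma 2, every $Q$ in (2) gives this event probability at most $e^{-an}$. Hence $\Lambda_n(\Pi)\ge pan-\log2$.

For the converse, we first show that $\Lambda_n(C_\theta)\le2n$ for every θ. For $|\theta|\le n$ this follows from Theorem 1.

Let $\theta>n$. Since $g'(x)\ge1/2-1/x$ for $x>0$, (3) gives $1-\tau(\theta)\le4/\theta$. The expected number of discordant pairs is therefore at most $n$. At most $\binom{j+n-1}{n-1}\le2^{j+n}$ permutations have $j$ discordant pairs. As $\Lambda_n$ is at most the expected logarithm of the size of the level set containing $R$, the bound follows. Negative θ is symmetric, and $\Lambda_n(C_{\pm\infty})=0$.

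If $\Pi(\mathcal F)=1$, convexity, Theorem 1 and dominated convergence now give

$$
\Lambda_n(\Pi)/n\le\int\Lambda_n(C)/n\ \Pi(dC)\to0 .\qquad∎
$$

### Proof of Theorem 3

Fix a small $\delta>0$. Let $\chi$ be a continuous function with values in $[0,1]$, equal to one for $\delta\le|\tau|\le1-\varepsilon$ and to zero unless $\delta/2<|\tau|<1-\varepsilon/2$. By Lemma 2, choose $\eta_n\to0$ so slowly that $\max_sP_0(D_n>\eta_n\mid S=s)\to0$.

Let Φ be the standard normal distribution function, and put $\gamma=2\Phi(1)-1$ and $\hat\theta=\theta(\hat\tau)$. Define

$$
\mathcal E_n=\bigl\{D_n\le\eta_n,\ \ \sqrt n\,|\hat\nu(f_{\hat\theta})|\le\omega_{\hat\theta}\bigr\},\qquad \xi_n=\chi(\hat\tau)\,(\gamma-1_{\mathcal E_n}),
$$

with $\xi_n=0$ when $\chi(\hat\tau)=0$. Note that $|\xi_n|\le1$.

*Step 1: conditioning on $S$.* We claim that

$$
\max_s|E_0(\xi_n\mid S=s)|\to0. \tag{A13}
$$

By compactness, it suffices to consider levels along which $\hat\tau$ converges within the support of χ. Given $S$, the value $\hat\theta$ is fixed. Lemmas 3(b) and 4 then show that the conditional probability of $\mathcal E_n$ tends to γ, which proves (A13).

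*Step 2: sampling from a copula.* We claim that, for some $a_\varepsilon\in(0,\gamma]$ not depending on δ,

$$
\liminf_n\ \inf_C\bigl\{E_C\xi_n-a_\varepsilon\chi(\tau(C))|\tau(C)|\bigr\}\ge0. \tag{A14}
$$

By compactness, it suffices to consider $C^{(n)}\to C$. Then $\hat\tau\to\tau(C)$ in probability by (A1). If $\chi(\tau(C))=0$, both terms tend to zero. If $C\notin\mathcal F$, Lemma 1 shows that $P_{C^{(n)}}(D_n\le\eta_n)\to0$, so $E_{C^{(n)}}\xi_n\to\gamma\chi(\tau(C))$.

In the remaining case, $C=C_\theta$ with $\chi(\tau(\theta))>0$. Put $\theta_n=\theta(\tau(C^{(n)}))$, so that $\hat\theta-\theta_n=O_P(n^{-1/2})$. By Lemmas 1(c) and 4(b), $\hat\nu(\partial_\theta f_{\theta_n})\to0$ in probability. Taylor's theorem gives

$$
\sqrt n\,\hat\nu(f_{\hat\theta})=\sqrt n\,\hat\nu(f_{\theta_n})+o_P(1).
$$

The functions $\Psi_{f_{\theta_n},C^{(n)}}$ are uniformly bounded. They are also uniformly Lipschitz, because copulas have uniform margins. By weak convergence they converge pointwise, hence uniformly, to $\Psi_{f_\theta,C_\theta}$. Their variances under $C^{(n)}$ therefore converge to $v^2=\operatorname{Var}_{C_\theta}\Psi_{f_\theta,C_\theta}$. By (A9) and the central limit theorem for triangular arrays,

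$$
\sqrt n\,\hat\nu(f_{\hat\theta})-m_n\Rightarrow N(0,v^2),\qquad m_n=\sqrt n\,\nu_{C^{(n)}}(f_{\theta_n}).
$$

No control of $m_n$ is needed. The distribution functions converge uniformly, and among intervals of a given length a normal law gives most mass to the centered one. Since $\omega_{\hat\theta}\to\omega_\theta$ in probability, Lemma 4(c) gives

$$
\limsup_nP_{C^{(n)}}(\mathcal E_n)\le2\Phi(\omega_\theta/v)-1\le2\Phi\bigl((1+a|\theta|)^{-1/2}\bigr)-1\le\gamma-a_\varepsilon|\tau(\theta)| .
$$

The last step uses only $9|\tau(\theta)|\le|\theta|\le\theta(1-\varepsilon/2)$, so $a_\varepsilon$ does not depend on δ. This proves (A14).

*Step 3: comparison.* Let $d=E_0|B_n^\Pi-b(S)|$. We may assume that $d\le1$, so $E_0|b|\le2$. By (A13) and (A14), uniformly in $\Pi$ and $b$,

$$
d\ge E_0\{(B_n^\Pi-b)\xi_n\}=\int E_C\xi_n\,d\Pi-E_0\{b\,E_0(\xi_n\mid S)\}\ge a_\varepsilon\int_{|\tau|\le1-\varepsilon}|\tau|\,d\Pi-a_\varepsilon\delta-o(1).
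$$

Since δ is arbitrary, the theorem follows. ∎

### Proof of Corollary 1

Part (a) combines Theorem 3 with (5), since $|\theta(\tau)|\le A|\tau|$ on $[-1+\varepsilon,1-\varepsilon]$.

For (b), suppose that $\liminf\Lambda_n(\Pi)=0$. Theorem 2 gives $\Pi(\mathcal F)=1$. Pinsker's inequality and Theorem 3 give $\Pi(0<|\tau|<1)=0$. Conversely, the rank laws of $C_0$ and $C_{\pm\infty}$ are uniform on each level set of $S$, and so are their mixtures. ∎

### Proof of Theorem 4

Put $\theta'=3n^{3/2}\tau/\sigma_n=9\tau\{1+O(1/n)\}$ and $q(x)=x^2/24-g(x)$. By (A2) and the identity $\sum_i(i^2-1)=3\sigma_n^2$, the integrand in (1) equals $\rho_n(\tau)L_{\theta'}(S)$, where

$$
-\log\rho_n(\tau)=\sum_{i=1}^n\{q(i\theta'/n)-q(\theta'/n)\}.
$$

On bounded sets, $q(x)/x^4$ lies between two positive constants. For large $n$ and all $|\tau|\le1$, therefore,

$$
e^{-An\tau^4}\le\rho_n(\tau)\le e^{-an\tau^4}. \tag{A15}
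$$

For any prior $\Pi_n$ with predictive law $M_n$, it follows that

$$
E_{M_n}(b_n^{\rm w}/B_n^{\Pi_n})\le E_0b_n^{\rm w}\le\int e^{-an\tau^4}\,d\pi_n .
$$

By Fatou's lemma, (i) implies (ii). The same bound shows that the ratio tends to zero when $n^{1/4}|\tau|\to\infty$.

Now let $|\tau|\le1/2$ and $\theta=\theta(\tau)$, so that $\theta-\theta'=O(|\tau|^3+|\tau|/n)$. Under every Mallows law, $\operatorname{Var}S\le\sum_i(i-1)^2\le n^3/3$. Hence $\mathrm{KL}(Q_\theta\|Q_{\theta'})\le n(\theta-\theta')^2/24$. Theorem 1, Pinsker's inequality and (A15) give

$$
E_0\bigl|n!\,P_{C_\theta}(R)-\rho_n(\tau)L_{\theta'}\bigr|\le A\bigl(|\tau|+\sqrt n\,|\tau|^3+n\tau^4\bigr). \tag{A16}
$$

The left side is at most 2 for every τ, so (ii) implies (iii). Also, (iii) implies (i), because the predictive mean of $|b_n^{\rm w}/B_n^{\rm F}-1|$ is at most $E_0|b_n^{\rm w}-B_n^{\rm F}|$.

For the last assertion, the prior density is at most $A/\kappa_n$ everywhere, and at least $a/\kappa_n$ for $|\tau|\le n^{-1/2}$. Fix $x>0$. On $\{|T^*|\le x\}$ we then have $b_n^{\rm w}\ge a_x/(\sqrt n\,\kappa_n)$.

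We bound $E_0\{|B_n^{\rm F}-b_n^{\rm w}|\,1(|T^*|\le x)\}$ by splitting the integral over τ. By (A16), the range $|\tau|\le n^{-1/2}\log n$ contributes $O\{(\log n)^2/(n\kappa_n)\}$. By (A1) and the form of the integrand in (1), the remaining range contributes $O(e^{-a(\log n)^2})$. Both terms are $o\{1/(\sqrt n\,\kappa_n)\}$. Markov's inequality and the tightness of $T^*$ under $H_0$ finish the proof. ∎

### Proof of Theorem 5

Regard $\theta^\top U_n$ as a U-statistic of points in $[0,1]^2$, with a symmetric kernel $h_\theta$ bounded by $A|\theta|$. For a bounded function φ on the square, let $p_\varphi$ be the probability density proportional to $e^\varphi$. Then $\|p_\varphi-p_{\varphi'}\|_1\le2\|\varphi-\varphi'\|_\infty$. For small θ, the map

$$
\varphi\mapsto k\int h_\theta(\cdot,z_2,\dots,z_k)\prod_{j=2}^kp_\varphi(z_j)\,dz_j
$$

is therefore a contraction in the supremum norm. Let φ be its fixed point, which is continuous in θ, and let $C^\theta$ be the copula of $p_\varphi$.

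Under sampling from $p_\varphi$, the Hoeffding decomposition reads

$$
n\theta^\top U_n=\text{constant}+\sum_j\varphi(Z_j)+D .
$$

Here $D/n$ is a sum of completely degenerate U-statistics of degrees $2,\dots,k$, with kernels bounded by $A|\theta|$.

Arcones and Giné (1993, Proposition 2.3) show that a completely degenerate U-statistic $U$ of degree $j$, with kernel bounded by one, satisfies $P(n^{j/2}|U|>x)\le A_j\exp(-a_jx^{2/j})$. Together with $|U|\le1$, this gives $\|U\|_m\le Am/n$ for $j\ge2$ and all integers $m\ge2$. Hence $\|D\|_m\le Am|\theta|$. Since $ED=0$, expanding the exponential gives $Ee^D\le1+A|\theta|^2$ for small θ.

The law on $([0,1]^2)^n$ with density proportional to $\exp(n\theta^\top U_n)$ has rank law $Q_\theta^U$. Its density with respect to $p_\varphi^{\otimes n}$ is $e^D/Ee^D$. Passing to ranks cannot increase divergence, so

$$
\mathrm{KL}(P_{C^\theta}\|Q_\theta^U)\le\log Ee^D\le A|\theta|^2 .
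$$

For the last assertion, set $C^\theta=C_0$ when $|\theta|>\varepsilon$, let $\Pi_n$ be induced by $\pi_n$, and integrate Pinsker's inequality. ∎
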